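# The exact discount threshold for off-policy TD(0) with linear function approximation, with and without reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the discount factors $\gamma$ for which standard off-policy TD(0) with linear function approximation is guaranteed to converge. Overmars, Goseling and Boucherie proved convergence for $\gamma<2/(c+1)$ when the sampling chain is reversible and its transition ratios are within a factor $c$ of those of the target chain. We show that the exact condition in their setting is $\gamma\le 2\sqrt c/(c+1)$. Above this value, the algorithm can diverge with probability one on two states. We also remove reversibility: the same guarantee holds for any two finite, irreducible and aperiodic chains, with $c$ replaced by the largest ratio between the probability flows into and out of a set of states. This gives the exact correction for non-reversible sampling, which was left open. In addition, we obtain the optimal approximation factor of the limit and an $O(1/t)$ mean-square rate. We apply the results to random walks and to multi-step updates.

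## 1 Introduction

Temporal-difference (TD) learning [1] estimates the expected discounted reward of a Markov chain from sampled transitions. With linear function approximation, it converges if the states are sampled from that same chain [2]. If they are sampled from another chain, it may diverge [2, 3].

Overmars, Goseling and Boucherie [4] asked how small the discount factor must be to exclude divergence. For a reversible sampling chain whose transition ratios differ from the original ones by at most a factor $c$, their main theorem shows that $\gamma<2/(c+1)$ suffices. They reported a numerical gap between their bounds and the values actually needed. They also asked which correction is required if the sampling chain is not reversible. In this work we settle both questions.

The mean behaviour of the algorithm is governed by the matrix $A=\Phi^T\hat Q(\gamma P-I)\Phi$. Here $\Phi$ holds the features, $P$ the original transition probabilities and $\hat Q$ the sampling distribution. Convergence follows if $A$ is negative definite (n.d.). In [4] this is established by diagonal dominance, which tests one state at a time. We instead compare the flows into and out of *sets* of states. The relevant quantity is their largest ratio $\beta$, and the threshold is

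$$\Gamma(\beta):=\frac{2\sqrt\beta}{\beta+1}.$$

Our main contribution is that TD(0) converges with probability one whenever $\gamma\le\Gamma(\beta)$, and that this bound cannot be raised for any $\beta$. Neither chain has to be reversible, and they need not have the same transitions. In the setting of [4] the exact threshold is $\Gamma(c)$. If the sampling chain violates Kolmogorov's cycle criterion by at most a factor $\kappa$, it is $\Gamma(c\kappa)$.

The improvement changes the order of the admissible perturbation. As $\gamma\uparrow1$, the result of [4] allows $c-1$ of order $1-\gamma$, whereas the correct order is $\sqrt{1-\gamma}$. At $\gamma=0.99$, the admissible perturbation grows from about 2% to about 33%.

Much of the literature avoids divergence by changing the algorithm, as in gradient and emphatic TD [5, 6]. For the standard algorithm, the closest result besides [4] is the contraction argument of Bertsekas and Yu [7, 8]. In the setting of [4] it yields $\gamma<1/\sqrt c$, which also permits only perturbations of order $1-\gamma$. Both criteria are special cases of our Lemma 1. Kolter [9] gave a feature-dependent matrix inequality for the sampling distribution. Feature-dependent error bounds for the limit appear in [10, 11, 12]. Our bounds hold for all features at once.

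Several of our tools come from other areas. The ratio $\beta$ is the imbalance of a directed graph, introduced by Ene, Miller, Pachocki and Sidford [13] for routing problems. Integration over level sets is the usual method for proving Cheeger inequalities [14], and $\Gamma$ is the constant in the Kantorovich inequality [15]. The bound on stationary flows in terms of $\kappa$ is known in stochastic thermodynamics [16].

Section 2 describes the model and Section 3 states the results. Section 4 gives applications and Section 5 concludes. The proofs are in the appendices.

## 2 Model formulation

We use the model of [4] without its structural assumptions. The *original* and the *perturbed* chain are irreducible and aperiodic Markov chains on $\mathcal S=\{1,\dots,n\}$, $n\ge2$. Their transition matrices are $P$ and $\hat P$, and their stationary distributions are $q$ and $\hat q$. Where both probabilities are positive, the transition ratios are $\rho_{ij}=p_{ij}/p_{ji}$ and $\hat\rho_{ij}=\hat p_{ij}/\hat p_{ji}$. Let $\hat Q=\operatorname{diag}(\hat q)$ and $\langle x,y\rangle=x^T\hat Qy$, with norm $\|\cdot\|_{\hat Q}$. The Euclidean norm is $\|\cdot\|$.

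Given rewards $r\in\mathbb R^n$ and a discount factor $\gamma\in(0,1)$, put $B=I-\gamma P$. The value function $V=B^{-1}r$ is approximated by $\Phi w$, where $\Phi\in\mathbb R^{n\times K}$ has full column rank and rows $\phi^T(i)$. Let $\Pi$ be the projection onto the range of $\Phi$ that is orthogonal for $\langle\cdot,\cdot\rangle$. The projected Bellman error is

$$\operatorname{PBE}(w)=\|\Pi(r+\gamma P\Phi w)-\Phi w\|_{\hat Q}.$$

The states $\hat S_t$ follow the perturbed chain. At time $t$, a successor $S_t'$ is drawn from row $\hat S_t$ of $P$. Starting from a fixed $w_0$, off-policy TD(0) computes

$$w_{t+1}=w_t+\alpha_td_t\phi(\hat S_t),\qquad d_t=r(\hat S_t)+\gamma\phi^T(S'_t)w_t-\phi^T(\hat S_t)w_t. \tag{1}$$

The step sizes are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

We use the following stochastic approximation result. It follows from the standard Poisson equation method [17], and Appendix A contains a proof for completeness.

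**Theorem 1.** *Let $\hat S_t$ be a Markov chain with matrix $\hat P$ with respect to a filtration $(\mathcal F_t)$, and let $w_{t+1}=w_t+\alpha_t(A_tw_t+b_t)$. Suppose that $A_t,b_t$ are uniformly bounded and $\mathcal F_{t+1}$-measurable, with $\mathbb E[A_t|\mathcal F_t]=\bar A(\hat S_t)$ and $\mathbb E[b_t|\mathcal F_t]=\bar b(\hat S_t)$. Put $A=\sum_i\hat q_i\bar A(i)$ and $b=\sum_i\hat q_i\bar b(i)$.*

*(a) If $y^TAy\le-\mu\|y\|^2$ for some $\mu>0$ and all $y$, then $w_t\to w^*=-A^{-1}b$ with probability 1. If also $\alpha_t=a/(t+1)$ with $2a\mu>1$, then $\mathbb E\|w_t-w^*\|^2=O(1/t)$.*

*(b) If $K=1$, $A>0$, $w_0\ne0$, and $b_t=0$ and $\alpha_0|A_t|\le\frac12$ for all $t$, then $|w_t|\to\infty$ with probability 1.*

The update (1) has this form, with $A_t=\phi(\hat S_t)(\gamma\phi(S_t')-\phi(\hat S_t))^T$ and $b_t=\phi(\hat S_t)r(\hat S_t)$. Averaging gives

$$A=-\Phi^T\hat QB\Phi,\qquad b=\Phi^T\hat Qr.$$

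Moreover, $\operatorname{PBE}(w)=0$ means that $r-B\Phi w$ is orthogonal to the columns of $\Phi$, that is, $Aw+b=0$.

We say that the algorithm *can diverge* if, for every admissible step size sequence, there is a single feature such that $|w_t|\to\infty$ with probability 1 for $r=0$ and every $w_0\neq0$. TD(0) can diverge whenever

$$\gamma\langle x,Px\rangle>\|x\|_{\hat Q}^2\quad\text{for some }x\in\mathbb R^n. \tag{2}$$

Indeed, Theorem 1(b) then applies when the feature is a small multiple of $x$.

## 3 Main results

For $U,W\subseteq\mathcal S$, define the flow

$$F(U,W)=\sum_{i\in U}\sum_{j\in W}\hat q_ip_{ij}.$$

This is the steady-state probability that an update uses a transition from $U$ to $W$.

**Theorem 2.** *Let $\beta\ge1$ satisfy*

$$F(U^c,U)\le\beta F(U,U^c)\quad\text{for all }U\subseteq\mathcal S, \tag{3}$$

*and let $\gamma\le\Gamma(\beta)$. Then $\operatorname{PBE}$ has a unique zero $w^*$, and $w_t\to w^*$ with probability 1. If $\gamma<\Gamma(\beta)$, the following also hold.*

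*(a) We have $\|\Phi w^*-V\|_{\hat Q}\le C(\gamma,\beta)\,\|\Pi V-V\|_{\hat Q}$, where*

$$C(\gamma,\beta)=\frac{4\beta\sqrt{1-\gamma^2}+\gamma^2(\beta^2-1)}{4\beta-\gamma^2(\beta+1)^2}.$$

*(b) If $\alpha_t=a/(t+1)$ and $2a(1-\gamma/\Gamma(\beta))\lambda_{\min}(\Phi^T\hat Q\Phi)>1$, then $\mathbb E\|w_t-w^*\|^2=O(1/t)$.*

We call the smallest $\beta$ in (3) the *imbalance* of the pair of chains. It is finite because $P$ is irreducible, and it equals 1 exactly when $\hat q=q$. In that case we recover on-policy convergence [2] and the known factor $C(\gamma,1)=1/\sqrt{1-\gamma^2}$ (see [10]).

**Remark 1.** Condition (3) can be checked without enumerating sets. It holds if, for some $\ell>0$,

$$\ell\hat p_{ij}\le p_{ij}\le\beta\ell\hat p_{ij}\ \text{ for all } i\ne j,\qquad\text{or}\qquad \ell q_i\le\hat q_i\le\beta\ell q_i\ \text{ for all } i.$$

To see this, compare $F$ with the stationary flow $\hat q_i\hat p_{ij}$ or $q_ip_{ij}$, respectively. A stationary flow is the same in both directions across every cut.

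The next theorem gives a converse for every pair of chains, and shows that both constants are optimal.

**Theorem 3.** *(a) Let a pair of chains have imbalance $\beta>1$, attained at a nonempty proper subset $U$. Let $h$ be the harmonic mean of the exit probabilities $F(U,U^c)/\hat q(U)$ and $F(U^c,U)/\hat q(U^c)$. Then TD(0) can diverge if*

$$\frac1\gamma-1<h\left(\frac1{\Gamma(\beta)}-1\right).$$

*(b) For $\beta\ge1$ and $\eta\in(0,1)$, consider the reversible chains*

$$P=\begin{pmatrix}\eta&1-\eta\\1-\eta&\eta\end{pmatrix},\qquad \hat P=\frac1{\beta+1}\begin{pmatrix}\beta&1\\ \beta&1\end{pmatrix}, \tag{4}$$

*whose imbalance is $\beta$. If $\gamma>\Gamma(\beta)$, then TD(0) can diverge for all small $\eta$. If $\gamma<\Gamma(\beta)$, then Theorem 2(a) fails on this family for every constant smaller than $C(\gamma,\beta)$.*

Thus, for each individual pair, the imbalance determines the critical value of $1/\gamma-1$ up to the factor $h$. We now express the threshold through transition ratios, so that no stationary distribution is needed.

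**Theorem 4.** *Let $c,\kappa\ge1$. Consider the pairs of chains with $p_{ij}>0\Leftrightarrow p_{ji}>0\Leftrightarrow\hat p_{ij}>0$ that satisfy*

$$\frac1c\rho_{ij}\le\hat\rho_{ij}\le c\rho_{ij}\qquad\text{and}\qquad\hat\rho_{i_1i_2}\hat\rho_{i_2i_3}\cdots\hat\rho_{i_ki_1}\le\kappa$$

*for every transition $(i,j)$ and every cycle of distinct states $i_1,\dots,i_k$. Every such pair satisfies (3) with $\beta=c\kappa$. Hence $w_t\to w^*$ with probability 1 if*

$$\gamma\le\frac{2\sqrt{c\kappa}}{c\kappa+1}.$$

*For every larger $\gamma$, TD(0) can diverge for such a pair on three states.*

**Remark 2.** A reversible perturbed chain satisfies the cycle condition with $\kappa=1$. So the hypotheses of [4, Theorem 2] give convergence for $\gamma\le2\sqrt c/(c+1)$, and (4) with $\beta=c$ shows that this is exact even if both chains are reversible. Since $\Gamma(c\kappa)\to0$ as $\kappa\to\infty$, no positive bound in terms of $c$ alone exists without reversibility, even for $c=1$.

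The main step in the proof of Theorem 2 is the following lemma, which allows an additive term in (3).

**Lemma 1.** *Let $\beta\ge1$ and $\epsilon\ge0$ satisfy $F(U^c,U)\le\beta F(U,U^c)+\epsilon\,\hat q(U)$ for all $U\subseteq\mathcal S$. Then*

$$\langle x,Px\rangle\le\frac{1+\beta+\epsilon}{2\sqrt\beta}\,\|x\|_{\hat Q}^2\quad\text{for all }x\in\mathbb R^n.$$

*The inequality is strict if $\beta>1$ and $x\ne0$.*

To recover the earlier criteria, let $\sigma=\max_i(\hat qP)_i/\hat q_i$. Then

$$F(U^c,U)-F(U,U^c)=(\hat qP)(U)-\hat q(U)\le(\sigma-1)\hat q(U),$$

so the lemma applies with $\epsilon=\sigma-1$ and any $\beta\ge1$. Taking $\beta=1$ shows that $A$ is n.d. for $\gamma<2/(1+\sigma)$, which is [4, Lemma 1]. Taking $\beta=\sigma$ gives the contraction condition $\gamma<1/\sqrt\sigma$.

## 4 Applications

We first revisit the two examples of [4], and then consider multi-step updates.

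### 4.1 Random walk on a weighted graph

Let $p_{ij}=u_{ij}/\sum_ku_{ik}$ for symmetric weights $u_{ij}$. Define $\hat P$ in the same way from symmetric weights with $u_{ij}/\delta\le\hat u_{ij}\le\delta u_{ij}$. Since $q_i$ is proportional to $\sum_ku_{ik}$, the ratios $\hat q_i/q_i$ vary by at most a factor $\delta^2$. By Remark 1, TD(0) converges for

$$\gamma\le\frac{2\delta}{\delta^2+1}.$$

This is $\delta$ times the bound of [4].

The same bound holds if the weights are the rates of a continuous-time chain on a strongly connected *directed* graph. After uniformisation, $p_{ij}=u_{ij}/R$ and $\hat p_{ij}=\hat u_{ij}/R$ for $i\ne j$ and a large constant $R$. The first condition of Remark 1 then holds with $\beta=\delta^2$. This covers tandem queues with finite buffers, where transitions need not have a reverse.

### 4.2 One-dimensional random walk

The simple random walk with ratio $\rho$ moves right with probability $\rho/(1+\rho)$ and left otherwise. It stays in place when a move would leave $\mathcal S$. Here we can find the exact threshold that is uniform in $n$.

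**Corollary 1.** *Let the original and the perturbed chain be simple random walks with ratios $\rho$ and $\delta\rho$. Put*

$$m=\frac{\max\{\rho,1\}}{1+\rho},\qquad g=\frac{\sqrt\rho\,(1+\delta)}{2\sqrt\delta\,(1+\rho)},\qquad \gamma^*=\begin{cases}1/(2g)&\text{if }g\ge m,\\ m/(m^2+g^2)&\text{if }g<m.\end{cases}$$

*If $\gamma<\gamma^*$, then $w_t\to w^*$ with probability 1 for every $n$. If $\gamma>\gamma^*$, then TD(0) can diverge for all large $n$.*

For $\rho=\delta=2$, the bound of [4, Corollary 1] is $0.75$, while $\gamma^*=0.96$.

### 4.3 Multi-step updates

Fix $\lambda\in[0,1)$ and consider TD($\lambda$) with geometric sampling [18]. At time $t$, draw an independent length $N$ with $\mathbb P(N=k)=(1-\lambda)\lambda^{k-1}$ for $k\ge1$. Then draw a path $Z_0=\hat S_t,Z_1,\dots,Z_N$ of the original chain, and use in (1)

$$d_t=\sum_{k=0}^{N-1}\gamma^kr(Z_k)+\gamma^N\phi^T(Z_N)w_t-\phi^T(Z_0)w_t.$$

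The worst-case threshold turns out not to depend on $\lambda$.

**Corollary 2.** *If (3) holds and $\gamma\le\Gamma(\beta)$, then this algorithm converges with probability 1. If $\gamma>\Gamma(\beta)$, then for every $\lambda\in[0,1)$ it can diverge for a pair of simple random walks satisfying (3).*

## 5 Conclusion and discussion

We have determined the exact range of discount factors for which off-policy TD(0) converges under a bound on the transition ratios. The underlying condition is approximate balance of flows across cuts, and reversibility is one way to verify it.

The thresholds are worst-case over features, so a particular $\Phi$ may allow a larger discount factor. We have not optimised the constant in the $O(1/t)$ rate, which depends on the mixing of the perturbed chain. Infinite state spaces are a natural next step, and would require a version of Theorem 1 under suitable ergodicity assumptions.

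## Appendix A. Proof of Theorem 1

Throughout, $M$ is a deterministic constant that may change from line to line. If $G:\mathcal S\to\mathbb R$ has mean zero under $\hat q$, then $H=\sum_{k\ge0}\hat P^kG$ converges geometrically and solves $H-\hat PH=G$.

**(a)** Put $e_t=w_t-w^*$, so that $\|e_{t+1}-e_t\|\le M\alpha_t(1+\|e_t\|)$. For each $e$, the function

$$G(e,i)=2e^T\big[(\bar A(i)-A)e+\bar A(i)w^*+\bar b(i)\big]$$

has mean zero. The corresponding $H(e,i)$ is a polynomial of degree at most two in $e$. Hence

$$|H(e,i)|\le M(1+\|e\|^2),\qquad|H(e_{t+1},i)-H(e_t,i)|\le M\alpha_t(1+\|e_t\|^2).$$

Let $\zeta_t=\alpha_t^2+\alpha_t-\alpha_{t+1}$, which is nonnegative and summable. Then

$$\begin{aligned}
\mathbb E[\|e_{t+1}\|^2|\mathcal F_t]&\le(1-2\mu\alpha_t)\|e_t\|^2+\alpha_tG(e_t,\hat S_t)+M\zeta_t(1+\|e_t\|^2),\\
\mathbb E[\alpha_{t+1}H(e_{t+1},\hat S_{t+1})|\mathcal F_t]&\le\alpha_t(\hat PH)(e_t,\hat S_t)+M\zeta_t(1+\|e_t\|^2).
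\end{aligned}$$

Define $L_t=\|e_t\|^2+\alpha_tH(e_t,\hat S_t)$. Since $\alpha_t\to0$, we have $1+\|e_t\|^2\le2(1+L_t)$ beyond a deterministic time. From then on, adding the two inequalities gives

$$\mathbb E[1+L_{t+1}|\mathcal F_t]\le(1+M\zeta_t)(1+L_t)-2\mu\alpha_t\|e_t\|^2. \tag{5}$$

For a nonnegative process satisfying such an inequality, the Robbins–Siegmund theorem [19] states that, with probability 1, the process converges and the subtracted terms are summable. Thus $e_t$ is bounded and $\|e_t\|^2$ has the same limit as $L_t$. This limit is zero because $\sum_t\alpha_t=\infty$.

By (5), $\mathbb EL_t$ is bounded, so $\mathbb E\|e_t\|^2=\mathbb EL_t+O(\alpha_t)$. For $\alpha_t=a/(t+1)$ and large $t$, it follows that

$$\mathbb EL_{t+1}\le\Big(1-\frac{2a\mu}{t+1}\Big)\mathbb EL_t+\frac M{(t+1)^2}.$$

Induction gives $\mathbb EL_t\le M'/t$ for a sufficiently large $M'\ge M/(2a\mu-1)$.

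**(b)** Let $H-\hat PH=\bar A-A$. Then $A_t=A+D_t+H(\hat S_t)-H(\hat S_{t+1})$, where

$$D_t=A_t-\bar A(\hat S_t)+H(\hat S_{t+1})-(\hat PH)(\hat S_t)$$

is a bounded martingale difference. The series $\sum_t\alpha_tD_t$ converges with probability 1. The partial sums of $\alpha_t(H(\hat S_t)-H(\hat S_{t+1}))$ are bounded, by summation by parts. Hence $\sum_t\alpha_tA_t=\infty$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we obtain

$$\log|w_t/w_0|\ge\sum_{k<t}(\alpha_kA_k-\alpha_k^2A_k^2)\to\infty.\qquad\square$$

## Appendix B. Proof of Lemma 1

We apply the hypothesis to the level sets of $x^2$, and then use a pointwise inequality.

Let $(\hat S,S')$ equal $(i,j)$ with probability $\hat q_ip_{ij}$, and put $X=x(\hat S)$ and $Y=x(S')$. Then $\mathbb EX^2=\|x\|^2_{\hat Q}$ and $\mathbb E[XY]=\langle x,Px\rangle$. For $U=\{i:x_i^2>\tau\}$, the hypothesis reads

$$\mathbb P(X^2\le\tau<Y^2)\le\beta\,\mathbb P(Y^2\le\tau<X^2)+\epsilon\,\mathbb P(\tau<X^2).$$

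Integrating over $\tau\ge0$ gives

$$\mathbb E(Y^2-X^2)^+\le\beta\,\mathbb E(X^2-Y^2)^++\epsilon\,\mathbb EX^2. \tag{6}$$

By the inequality of arithmetic and geometric means,

$$\begin{aligned}
2\sqrt\beta\,XY&\le\max\{X^2,Y^2\}+\beta\min\{X^2,Y^2\}\\
&=(1+\beta)X^2+(Y^2-X^2)^+-\beta(X^2-Y^2)^+.
\end{aligned}$$

Taking expectations and using (6) proves the bound.

Suppose that $\beta>1$ and equality holds. Then $\max\{x_i^2,x_j^2\}=\beta\min\{x_i^2,x_j^2\}$ whenever $p_{ij}>0$. If one entry of $x$ is zero, irreducibility gives $x=0$. Otherwise $\log x_i^2$ changes by $\pm\log\beta$ in every transition. Every closed path then has even length, which contradicts the aperiodicity of $P$. $\square$

## Appendix C. Proof of Theorem 2

For the approximation factor we need a bound on the angle between $x$ and $Bx$. Write $\beta=e^{2\theta}$, so that

$$\cosh\theta=\frac1{\Gamma(\beta)},\qquad\sinh\theta=\frac{\beta-1}{2\sqrt\beta}.$$

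**Lemma 2.** *If (3) holds and $\gamma<\Gamma(\beta)$, then $\|x\|_{\hat Q}\|Bx\|_{\hat Q}\le C(\gamma,\beta)\langle x,Bx\rangle$ for all $x$.*

*Proof.* Let $\|x\|_{\hat Q}=1$ and take $X,Y$ as in Appendix B. Put

$$s=\mathbb E[XY],\qquad v=\sqrt{\mathbb EY^2-s^2},\qquad D=\mathbb EY^2-1=s^2+v^2-1.$$

With $\epsilon=0$, inequality (6) is equivalent to $(\beta+1)D\le(\beta-1)\,\mathbb E|Y^2-X^2|$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E|Y^2-X^2|\big)^2\le\mathbb E(Y-X)^2\,\mathbb E(Y+X)^2=(D+2)^2-4s^2=D^2+4v^2.$$

If $D>0$, these give $\beta D^2\le(\beta-1)^2v^2$. So $D\le2v\sinh\theta$ in all cases, that is,

$$s^2+(v-\sinh\theta)^2\le\cosh^2\theta. \tag{7}$$

Next, $\langle x,Bx\rangle=1-\gamma s$, and Jensen's inequality gives

$$\|Bx\|_{\hat Q}^2\le\mathbb E(X-\gamma Y)^2=(1-\gamma s)^2+(\gamma v)^2.$$

Thus $\langle x,Bx\rangle/\|Bx\|_{\hat Q}$ is at least the cosine of the polar angle of the point $(1-\gamma s,\gamma v)$.

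By (7), this point lies in the disc with centre $(1,\gamma\sinh\theta)$ and radius $\gamma\cosh\theta<1$. The disc is contained in the open right half-plane, and its centre has norm $L=(1+\gamma^2\sinh^2\theta)^{1/2}$. The polar angle therefore lies between 0 and the angle of the upper tangent from the origin, which is

$$\psi=\arcsin\frac{\gamma\sinh\theta}L+\arcsin\frac{\gamma\cosh\theta}L.$$

Using $L^2-\gamma^2\cosh^2\theta=1-\gamma^2$, we find

$$\cos\psi=\frac{\sqrt{1-\gamma^2}-\gamma^2\sinh\theta\cosh\theta}{1+\gamma^2\sinh^2\theta}=\frac{1-\gamma^2\cosh^2\theta}{\sqrt{1-\gamma^2}+\gamma^2\sinh\theta\cosh\theta}=\frac1{C(\gamma,\beta)}.\qquad\square$$

*Proof of Theorem 2.* Lemma 1 with $\epsilon=0$ gives

$$\langle x,Bx\rangle\ge\big(1-\gamma/\Gamma(\beta)\big)\|x\|_{\hat Q}^2. \tag{8}$$

For $x\ne0$, this inequality is strict if $\beta>1$, and its right side is positive if $\beta=1$. Hence $\langle x,Bx\rangle>0$. Since $y^TAy=-\langle\Phi y,B\Phi y\rangle$ and $\Phi$ has full column rank, $A$ is n.d. Theorem 1(a) gives convergence to the unique solution of $Aw+b=0$, which is the unique zero of $\operatorname{PBE}$. Part (b) follows from (8) and the same theorem.

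For part (a), let $e=\Phi w^*-V$ and assume $e\ne0$. The vector $Be=B\Phi w^*-r$ is orthogonal to the range of $\Phi$; this is the oblique projection view of [11]. Therefore

$$\langle e,Be\rangle=\langle\Pi V-V,Be\rangle\le\|\Pi V-V\|_{\hat Q}\|Be\|_{\hat Q}.$$

Applying Lemma 2 to $e$ and dividing by $\|Be\|_{\hat Q}>0$ completes the proof. $\square$

## Appendix D. Proof of Theorem 3

**(a)** Put $f=F(U,U^c)$, so that $F(U^c,U)=\beta f$. Let $x$ equal $\sqrt\beta$ on $U$ and $1$ on $U^c$. Then $\|x\|^2_{\hat Q}=\beta\hat q(U)+\hat q(U^c)=2\beta f/h$. Only transitions across the cut contribute to

$$\langle x,Px\rangle-\|x\|_{\hat Q}^2=\sum_{i,j}\hat q_ip_{ij}x_i(x_j-x_i)=f\sqrt\beta\,(1-\sqrt\beta)+\beta f(\sqrt\beta-1)=f\sqrt\beta\,(\sqrt\beta-1)^2.$$

Hence $\langle x,Px\rangle/\|x\|^2_{\hat Q}=1+h(1/\Gamma(\beta)-1)$, and (2) holds.

**(b)** For the chains (4), $\hat q=(\beta,1)/(\beta+1)$ and $h=1-\eta$. The claim on divergence follows from (a).

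Now let $\gamma<\Gamma(\beta)$. Given $x\ne0$, choose $r=Bx$ and a single feature orthogonal to $Bx$. Then $V=x$ and $b=0$, so $w^*=0$. As there are two states, $V-\Pi V$ is the projection of $x$ onto $Bx$. Therefore

$$\frac{\|\Phi w^*-V\|_{\hat Q}}{\|\Pi V-V\|_{\hat Q}}=\frac{\|x\|_{\hat Q}\|Bx\|_{\hat Q}}{\langle x,Bx\rangle}. \tag{9}$$

The right side is continuous at $\eta=0$, so it suffices to find an $x$ for which it equals $C(\gamma,\beta)$ there.

At $\eta=0$, in the orthonormal coordinates $\sqrt{\hat q_i}\,x_i$, the matrix $P$ maps $x=(\cos\varphi,\sin\varphi)$ to $(e^\theta\sin\varphi,e^{-\theta}\cos\varphi)$. With $x^\perp=(\sin\varphi,-\cos\varphi)$, this image is $sx+vx^\perp$, where

$$s=\cosh\theta\sin2\varphi,\qquad v=\sinh\theta-\cosh\theta\cos2\varphi.$$

As $\varphi$ varies, $(s,v)$ traces the whole boundary of the disc (7). Since $Bx=(1-\gamma s)x-\gamma vx^\perp$, the tangent point in the proof of Lemma 2 gives the value $1/\cos\psi=C(\gamma,\beta)$ in (9). $\square$

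## Appendix E. Proof of Theorem 4

Let $J_{ij}=\hat q_i\hat p_{ij}$. We first give a short proof of the known bound $J_{ji}\le\kappa J_{ij}$ [16].

Call a pair $(k,l)$ *forward* if $J_{kl}>J_{lk}$. We may assume that $(j,i)$ is forward. Let $W$ consist of $i$ and the states reachable from $i$ along forward pairs. If $j\notin W$, then $J_{kl}\le J_{lk}$ for all $k\in W$ and $l\notin W$, strictly so for $(i,j)$. This is impossible, because the stationary flows out of and into $W$ are equal.

Hence $(j,i)$ lies on a cycle of distinct states that consists of forward pairs. Around this cycle, the product of the ratios $J_{kl}/J_{lk}$ equals the product of the $\hat\rho_{kl}$, which is at most $\kappa$. Each factor exceeds 1, so each is at most $\kappa$.

For every transition we now obtain

$$\frac{\hat q_jp_{ji}}{\hat q_ip_{ij}}=\frac{J_{ji}}{J_{ij}}\cdot\frac{\hat\rho_{ij}}{\rho_{ij}}\le c\kappa.$$

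Multiplying by $\hat q_ip_{ij}$ and summing over $i\in U$ and $j\notin U$ proves (3) with $\beta=c\kappa$.

For the converse, take $n=3$ and $0<\eta<1/(2c)$, and define

$$\hat p_{12}=\eta,\qquad\hat p_{21}=c\eta,\qquad\hat p_{13}=\frac1{4c\kappa},\qquad\hat p_{31}=\hat p_{23}=\hat p_{32}=\frac14.$$

Let $p_{12}=p_{21}=1-\eta$, and let $p_{ij}=\eta\hat p_{ij}$ for the other pairs $i\ne j$. The diagonal entries of both matrices complete the rows to one and are positive.

We have $\hat\rho_{21}=c\rho_{21}$, and the ratios involving state 3 agree. The two cycles of length three have products $\kappa$ and $1/\kappa$, and shorter cycles have product 1. So the pair satisfies the hypotheses.

At $\eta=0$ the matrix $\hat P$ is still irreducible. Hence, as $\eta\downarrow0$, $\hat q$ tends to the stationary distribution of that matrix, which is $(c\kappa,1,1)/(c\kappa+2)$. For $x=(1,\sqrt{c\kappa},0)^T$ this gives

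$$\frac{\langle x,Px\rangle}{\|x\|^2_{\hat Q}}\to\frac{(c\kappa+1)\sqrt{c\kappa}}{2c\kappa}=\frac1{\Gamma(c\kappa)}.$$

If $\gamma>\Gamma(c\kappa)$, then (2) holds for small $\eta$. $\square$

## Appendix F. Proof of Corollary 1

The maximum of $\langle x,Px\rangle/\|x\|_{\hat Q}^2$ is the largest eigenvalue of the symmetric part $T$ of $\hat Q^{1/2}P\hat Q^{-1/2}$. Since $\hat q_{i+1}/\hat q_i=\delta\rho$, the matrix $T$ is tridiagonal with $T_{i,i+1}=g$. After reversing the order of the states if necessary, its diagonal is $(m,0,\dots,0,1-m)$.

Put $z=\min\{1,g/m\}$ and $y_i=z^{i-1}$, and note that $g(z+1/z)=1/\gamma^*$. The ratio $(Ty)_i/y_i$ equals $m+gz$ in the first row, $1/\gamma^*$ in the interior rows, and $1-m+g/z$ in the last row.

We have $m\le g/z$ by the choice of $z$. We also have $1-m\le gz$: for $z=1$ because $g\ge m\ge\frac12$, and for $z<1$ because $g^2\ge m(1-m)$. Thus $Ty\le y/\gamma^*$ entrywise. Since $T$ is nonnegative and $y$ is positive, $\lambda_{\max}(T)\le1/\gamma^*$. So $A$ is n.d. for $\gamma<\gamma^*$, and Theorem 1(a) applies.

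If $z=1$, then $y$ is constant and $(Ty)_i=y_i/\gamma^*$ in all but at most two rows. If $z<1$, this equality holds in all rows except possibly the last, where $y_n\to0$. In both cases $y^TTy/y^Ty\to1/\gamma^*$ as $n\to\infty$. This gives (2) for $\gamma>\gamma^*$ and large $n$. $\square$

## Appendix G. Proof of Corollary 2

The coefficients $A_t$ and $b_t$ are bounded because $\gamma<1$. Theorem 1 therefore applies, with $A=-\Phi^T\hat QB_\lambda\Phi$ and

$$B_\lambda=I-(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\gamma^kP^k=B(I-\gamma\lambda P)^{-1}.$$

Every $x\ne0$ can be written as $(I-\gamma\lambda P)y$ with $y\neq0$, and then

$$\langle x,B_\lambda x\rangle=\langle(I-\gamma\lambda P)y,(I-\gamma P)y\rangle=(1-\lambda)\langle y,By\rangle+\lambda\|By\|^2_{\hat Q}. \tag{10}$$

If (3) holds and $\gamma\le\Gamma(\beta)$, this is positive by Appendix C. Hence $A$ is n.d. and the algorithm converges.

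If $\gamma>\Gamma(\beta)$, choose $c\in(1,\beta]$ with $\gamma\lambda<\Gamma(c)<\gamma$. This is possible because $\Gamma$ is continuous and $\Gamma(1)=1$. Take simple random walks with ratios $1$ and $1/c$ as the original and the perturbed chain. They satisfy (3) by Theorem 4.

For $y_i=c^{i/2}$, the products $\hat q_iy_i^2$ are all equal. The ratio $(Py)_i/y_i$ is $1/\Gamma(c)$ for $1<i<n$, and lies in $[0,\sqrt c]$ at the two ends. By (10), as $n\to\infty$,

$$\frac{\langle x,B_\lambda x\rangle}{\|y\|^2_{\hat Q}}\to\Big(1-\frac{\gamma\lambda}{\Gamma(c)}\Big)\Big(1-\frac{\gamma}{\Gamma(c)}\Big)<0.$$

For large $n$, Theorem 1(b) applies with a small multiple of $x$ as the feature. $\square$
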